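# Minimax Rates for Wasserstein Distributionally Robust Policy Evaluation and Learning with Continuous Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust off-policy evaluation uses logged data to estimate the worst-case cost of a policy over a set of test environments. For Wasserstein uncertainty sets on the contexts, the rate $n^{-1/2}$ is known when there are finitely many contexts. We determine the minimax exponent for continuous contexts in every dimension $d$, for every Hölder smoothness $\beta$ of the mean cost, every Wasserstein order $p\in[1,\infty)$ and every radius, including radii that shrink with $n$. At a fixed radius the rate is $(\log n/n)^{\beta/(2\beta+d)}$, so root-$n$ evaluation is impossible. In general the risk is $n^{-1/2}$ plus three explicit terms, one of which arises only for policies with a decision boundary. The exponent is discontinuous in $p$: evaluation can be polynomially easier when $p/(p-1)$ is an even integer, as it is for the quadratic transport cost. We attain these faster rates with a gradient correction of the dual problem. The same rates govern policy learning in the worst case over policy classes.

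## 1 Introduction

In a contextual bandit, a policy chooses an action from a context, such as a treatment from a patient's age and blood pressure, and only the cost of that action is recorded. Off-policy evaluation (OPE) and off-policy learning (OPL) use such records to assess and select new policies. The population at deployment often differs from the recorded one. Distributionally robust optimization (DRO) accounts for this by scoring a policy by its worst expected cost over an uncertainty set.

For uncertainty sets defined by the Kullback–Leibler (KL) divergence or other $f$-divergences, continuous contexts do not prevent the rate $n^{-1/2}$. Si et al. (2020) obtained this rate with a known behavior policy, and Kallus et al. (2022), Wang et al. (2025) and Mandal (2026) obtained it with doubly robust methods. These sets only reweight the training distribution and ignore its geometry.

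Shen et al. (2024) brought geometry into the factored model of Mu et al. (2022), using one Wasserstein ball for the contexts and another for each conditional cost distribution. They proved $n^{-1/2}$ bounds for finitely many contexts. Luong et al. (2026) found the minimax regret in that setting. Both bounds diverge as the number of contexts grows, so neither covers a continuous covariate. Two other Wasserstein formulations address different problems: Kido (2022) transports only the outcomes, and Adjaho and Christensen (2022) transport contexts together with their outcomes. In the factored model, a context that is moved receives the cost distribution of its new location. The adversary can therefore concentrate mass where there are almost no data. To our knowledge, the statistical price of this was not known at any positive radius.

In this paper, we determine that price for contexts in $[0,1]^d$ with an unknown density and $\beta$-Hölder mean costs. Theorem 3.1 gives upper and lower bounds on the minimax risk at every radius. They match up to logarithms, except in one range of parameters where they match up to $n^{o(1)}$. They yield the radius exponent at which root-$n$ evaluation is lost. They also show that decision trees and linear rules can be polynomially harder to evaluate than smooth policies, and that the orders $p=2,\frac43,\frac65,\dots$ admit faster rates for smooth policies than all other orders. Theorem 5.1 extends the rates to OPL.

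Our analysis builds on several known ideas. For a smooth loss, the Wasserstein worst case exceeds the mean by approximately the radius times the $L_q$ norm of the gradient, where $q=p/(p-1)$ (Bartl et al., 2021; Gao et al., 2024). Lepski et al. (1999) discovered that $L_q$ norms are easier to estimate for even $q$, and proved their lower bounds by matching moments; see also Han et al. (2020). Our one-sided priors follow the approach of Juditsky and Nemirovski (2002). Perturbing the design density together with the regression function is a device of Robins et al. (2009), also used by Aronow and Lopatto (2026). Peng and Yang (2025) study the related problem of estimating a regression function under perturbed inputs.

The first-order expansion alone does not give the minimax rate. Its remainder is too large when $\beta>p$, and it fails for discontinuous policies. The main new step is an estimator of the whole dual objective whose error is controlled by the adversary's own transport cost. Such an error can be absorbed by a small shift of the dual variable.

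## 2 Problem definition and preliminaries

Let $\mathcal X=[0,1]^d$ and let $\mathcal A$ be a finite set of actions. We observe $n$ i.i.d. triples $(X_i,A_i,Y_i)$ with $X_i\sim P$ and $A_i\sim\pi_0(\cdot|X_i)$. Write $f_a(x)=\mathbb E[Y|X=x,A=a]$.

For $s>0$ and $k=\lceil s\rceil-1$, let $[u]_s$ be the $(s-k)$-Hölder seminorm of the derivatives of $u$ of order $k$. The norm $\|u\|_{C^s}$ adds the sup norms of all derivatives up to order $k$. For $s=0$, both denote the sup norm.

**Assumption 2.1.** For known constants $\beta>0$, $L\ge2$ and $\kappa\in(0,1)$:

1. Overlap: $\pi_0$ is known and $\pi_0(a|x)\ge\kappa$ for all $x,a$.
2. Bounded and smooth costs: $Y\in[0,1]$ and $\|f_a\|_{C^\beta}\le L$ for all $a$.
3. Continuous contexts: $P$ has an unknown density $\mu$ with $\kappa\le\mu\le1/\kappa$.

**Definition 2.2.** A policy $\pi$ is *smooth* if $\|\pi(a|\cdot)\|_{C^\beta}\le L$ for all $a$. It is a *threshold policy* if it is not constant, but is constant on each of at most $L$ convex pieces that partition $\mathcal X$. The closure of each piece must be a polytope with nonempty interior and at most $L$ vertices. We set $\iota=0$ for smooth policies, which have the single piece $\mathcal X$, and $\iota=1$ for threshold policies.

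Constant and linear softmax policies are smooth. Decision trees and linear rules are threshold policies.

**Definition 2.3.** Fix $p\in[1,\infty)$ and let $W_p$ be the Euclidean $p$-Wasserstein distance. Let $m(x,a)$ be the largest mean of a distribution within $W_p^p$-distance $\epsilon_c$ of the law of $Y$ given $(x,a)$. For $\rho\in[0,1]$, the robust value and its minimax risk are

$$V(\pi)=\sup_{W_p(P',P)\le\rho}\int\sum_a\pi(a|x)m(x,a)\,dP'(x),\qquad \mathcal R_n(\pi,\rho)=\inf_{\hat V}\sup\mathbb E|\hat V-V(\pi)|.$$

Here $P'$ is a distribution on $\mathcal X$, and the last supremum is over all laws satisfying Assumption 2.1.

For $p=2$, this is the factored objective of Shen et al. (2024) with $\epsilon_x=\rho^2$.

**Remark 2.4.** If the shifted cost may take any real value, then $m(x,a)=f_a(x)+\epsilon_c^{1/p}$. The cost shift adds a known constant, so we take $m(x,a)=f_a(x)$. Theorem 3.3(ii) treats cost shifts confined to a binary support.

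Write $F=\sum_a\pi(a|\cdot)f_a$, so that $V(\pi)=\int F\,dP+\Gamma(F)$ with $\Gamma(F)=\sup_{W_p(P',P)\le\rho}\int F\,d(P'-P)$. For any bounded Borel $F$ and $\rho>0$, strong duality (Gao and Kleywegt, 2023, Theorem 1) states that

$$\Gamma(F)=\inf_{\lambda\ge0}\Big\{\lambda\rho^p+\int\phi^F_\lambda\,dP\Big\},\qquad \phi^F_\lambda(x)=\sup_{v:\,x+v\in\mathcal X}\{F(x+v)-F(x)-\lambda|v|^p\}.\tag{2.1}$$

Throughout, we use

$$q=\frac p{p-1},\qquad h=n^{-\frac1{2\beta+d}},\qquad \bar h=\Big(\frac{\log n}n\Big)^{\frac1{2\beta+d}},\qquad\eta=\bar h^\beta,\qquad w=\rho^{\frac p{p+1}}.$$

Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $d,\beta,p,L,\kappa,|\mathcal A|$. All statements hold for $n$ larger than such a constant. The following is the classical uniform rate of Stone (1982).

**Lemma 2.5.** There are estimators $\hat f_a$ with $\|\hat f_a\|_{C^\beta}\le L$ such that $\max_a\|\hat f_a-f_a\|_\infty\le C\eta$ with probability at least $1-C/n$.

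See Appendix B.1 for the proof.

## 3 Minimax rates for policy evaluation

Call $(\beta,p)$ *exceptional* if $\beta>1$ and $q$ is an even integer. Let $\bar\rho=\min\{\rho,h\}$ and

$$g=\begin{cases}n^{-1/\max\{2\beta+d/p,\ d\}}&\text{if }(\beta,p)\text{ is exceptional},\\ h&\text{otherwise.}\end{cases}$$

Define

$$r_n=\underbrace{h^\beta(\bar\rho/h)^{\min\{\beta,p\}}}_{r_{\rm peak}}+\underbrace{\mathbf 1\{\beta>1\}\,\bar\rho\,g^{\beta-1}}_{r_{\rm grad}}+\underbrace{\iota\,\rho^{p/(p+1)}h^\beta}_{r_{\rm jump}}.$$

**Theorem 3.1.** Let Assumption 2.1 hold and let $\pi$ be any smooth or threshold policy. For all $\rho\in[0,1]$,

$$c\Big(n^{-1/2}+\frac{r_n}{\Lambda_n}\Big)\le\mathcal R_n(\pi,\rho)\le C\Big(n^{-1/2}+(\log n)^C\,r_n\Big).$$

Here $\Lambda_n=(\log n)^C$, unless $(\beta,p)$ is exceptional and $d>2q\beta$. In that case $\Lambda_n=n^\zeta$ for any fixed $\zeta>0$. The constants in the lower bound may also depend on $\pi$ and $\zeta$.

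Appendix A.3 contains the proof. Each term corresponds to a strategy of the adversary. For $r_{\rm peak}$, it gathers mass on peaks of the cost that are too small to detect. For $r_{\rm grad}$, it moves all contexts a short distance along the gradient. For $r_{\rm jump}$, it pushes a strip of width about $w$ across a decision boundary.

The theorem determines how much robustness is compatible with the parametric rate. We state the result for the quadratic cost.

**Corollary 3.2.** Let $p=2$ and $\rho=n^{-\gamma}$ with $\gamma\ge0$. For a smooth policy, define

$$\gamma^*=\frac1{2\beta}\ \text{ if }\beta\le1,\qquad\gamma^*=\frac12-\frac{\beta-1}{\max\{2\beta+d/2,\ d\}}\ \text{ if }\beta>1.$$

For a threshold policy, replace $\gamma^*$ by $\max\{\gamma^*,3d/(8\beta+4d)\}$. Then $\mathcal R_n\asymp n^{-1/2}$ if $\gamma>\gamma^*$, and $\sqrt n\,\mathcal R_n\to\infty$ polynomially fast if $\gamma<\gamma^*$.

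For example, with the transport budget $\rho^2=n^{-1/2}$, a smooth policy has root-$n$ risk if $\beta>2+d/4$ and does not if $\beta<2+d/4$. When $d>4\beta$, a threshold policy loses the root-$n$ rate even at $\rho=n^{-1/2}$.

For fixed radii, the form of the policy does not matter.

**Theorem 3.3.** Let Assumption 2.1 hold and let $\pi$ be any Borel policy.

(i) For $\rho\in(0,1]$, we have $c\rho^p\eta\le\mathcal R_n(\pi,\rho)\le C\eta$.

(ii) Suppose that both the observed and the shifted costs lie in $\{0,1\}$, and fix $\epsilon_c\in(0,1/4]$. Then $ch^\beta/\log^2n\le\mathcal R_n(\pi,\rho)\le C\eta$ for all $\rho\in[0,1]$, where $c$ also depends on $\epsilon_c$.

The proof is in Appendix A.4. Thus no estimator, whether based on binning or on double robustness, extends the finite-context rates of Shen et al. (2024) and Luong et al. (2026) to this model.

## 4 Gradient-corrected Wasserstein DRO for policy evaluation

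Split the data into three parts of comparable size. The first gives the pilot $G=\sum_a\pi(a|\cdot)\hat f_a$ through Lemma 2.5. The second gives the empirical context distribution $\hat P$ and the average $\hat V_0$ of $Y_i\pi(A_i|X_i)/\pi_0(A_i|X_i)$. The third is reserved for the correction. Final estimates are clipped to $[0,1]$, and we use $\hat V_0$ when $\rho=0$.

**Proposition 4.1.** Under the conditions of Theorem 3.1, the estimator $\hat V=\hat V_0+\inf_{\lambda\ge0}\{\lambda\rho^p+\int\phi^G_\lambda\,d\hat P\}$ satisfies

$$\mathbb E|\hat V-V(\pi)|\le C\big(n^{-1/2}+\eta\min\{1,\rho/\bar h\}^{\min\{\beta,1\}}+\iota w\eta\big).$$

For any Borel policy, its risk is at most $C\eta$.

This is proved in Appendix A.1. It gives the upper bound of Theorem 3.1 unless $(\beta,p)$ is exceptional and $n^{-1/2}\le\rho\le\bar h$. We now treat that case, in which $1<p\le2$.

Let $b^{-1}$ be an integer with $b\asymp g\log^3n$. Define the target error $R$, a length $\ell$ and a dual scale $\lambda_0$ by

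$$R=\eta(\rho/\bar h)^{\min\{\beta,p\}}+\rho b^{\beta-1}+\iota w\eta,\qquad\ell^{-1}=\big\lceil(R/\eta)^{1/p}/\rho\big\rceil,\qquad\lambda_0=\eta/\ell^p.$$

Since $\eta(\rho/\bar h)^p\le R\le3\eta$ and $\rho^p=w^{p+1}$, we have

$$R\le\lambda_0\rho^p\le4R,\qquad c\rho\le\ell\le\bar h,\qquad\iota\ell\le w.\tag{4.1}$$

Let $\psi^F_\lambda$ be the supremum in (2.1) restricted to $|v|\le\ell$. The corresponding unrestricted quantity for a linear function with gradient $\xi$ is

$$k_\lambda(\xi)=\sup_{v\in\mathbb R^d}\{\xi\cdot v-\lambda|v|^p\}=q^{-1}(p\lambda)^{1-q}|\xi|^q.$$

For even $q$ this is a polynomial. Its integral can therefore be estimated more accurately than $\nabla F$ itself.

**Algorithm 1** (Gradient-corrected dual estimator). The inputs are the data, $\pi$, $\rho$ and constants $C_0,C_1$.

1. If $\beta<p$, smooth the pilot. On each piece, $G$ is the restriction of a $C^\beta$ function on $\mathcal X$. Extend that function to $\mathbb R^d$ with comparable norm, and convolve it at scale $\rho$ with a fixed smooth, even, compactly supported probability kernel.
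2. Cut $\mathcal X$ into cells $Q$ of side $\ell$. Let $Q^*$ be the set of points of $\mathcal X$ within sup-distance $2\ell$ of $Q$. Call $Q$ *regular* if $Q^*$ lies in one piece.
3. For regular $Q$, put $M_Q=(\ell/\eta)\sup_Q|\nabla G|$. Given $\lambda$, call $Q$ *flat* if $M_Q\le2C_0$, *moderate* if $2C_0<M_Q\le\lambda/\lambda_0$, and *steep* otherwise. Let $I_\lambda$ be the union of the flat and moderate cells.
4. Divide the third part of the data into $\lceil8(d+1)\log n\rceil$ blocks, each with $q+1$ groups of size $n'\asymp n/\log n$. From each of the first $q$ groups, estimate the $f_a$ by least squares with polynomials of degree $\lceil\beta\rceil-1$ on cubes of side $b$. Let $Z_1,\dots,Z_q$ be the gradients of the resulting estimates of $F$. For a set $I$, average $\mathbf 1_I\prod_{j=1}^{q/2}(Z_{2j-1}\cdot Z_{2j})$ over the contexts of the last group. Let $\hat T(I)$ be the median over blocks.
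5. Set
$$\hat D(\lambda)=\int\big[\phi^G_\lambda-\mathbf 1_{\rm flat}\psi^G_\lambda-\mathbf 1_{\rm moderate}k_\lambda(\nabla G)\big]d\hat P+q^{-1}(p\lambda)^{1-q}\hat T(I_\lambda).$$
Return $\hat V=\hat V_0+\inf_{\lambda\ge C_1\lambda_0}\{\lambda\rho^p+\hat D(\lambda)\}$.

**Theorem 4.2.** Under the conditions of Theorem 3.1, let $(\beta,p)$ be exceptional and $n^{-1/2}\le\rho\le\bar h$. If $C_0$ and then $C_1$ are chosen large enough, Algorithm 1 satisfies $\mathbb E|\hat V-V(\pi)|\le C(n^{-1/2}+R)$.

The proof is in Appendix A.2. The algorithm never estimates the density $\mu$, and it uses $\pi_0$ only through $\hat V_0$.

## 5 Minimax rates for policy learning

Let $\Pi$ be a class of smooth or threshold policies. Assume that for each $t\in(0,1]$, its smooth members can be covered by $(L/t)^L$ sup-norm balls of radius $t$. No further condition is placed on its threshold members. Define $r_n$ with $\iota=1$ if $\Pi$ contains a threshold policy, and with $\iota=0$ otherwise.

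**Theorem 5.1.** Let Assumption 2.1 hold and let $\rho\in[0,1]$.

(i) There is a learner $\hat\pi\in\Pi$ with
$$\mathbb EV(\hat\pi)-\inf_{\pi\in\Pi}V(\pi)\le C(\log n)^C(n^{-1/2}+r_n).$$

(ii) Let $\pi$ be any smooth or threshold policy that never plays some action $a_0$. If $\Pi$ consists of $\pi$ and the policy that always plays $a_0$, then the worst-case expected regret of every learner satisfies the lower bound of Theorem 3.1.

See Appendix C for the proof. By part (ii), even deciding whether to adopt one new policy in place of a default action requires the full rate.

## 6 An example

Take $d=4$, $\beta=3$ and $\rho=n^{-\gamma}$. The table gives the exponent $e$ for which $\mathcal R_n=n^{-e+o(1)}$.

| Range of $\gamma$ | $p=2$, smooth | $p=2$, threshold | $q$ not an even integer, smooth |
|---|---|---|---|
| $[0,1/10]$ | $3/10$ | $3/10$ | $3/10$ |
| $[1/10,3/20]$ | $2\gamma+1/10$ | $2\gamma+1/10$ | $\gamma+1/5$ |
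| $[3/20,1/4]$ | $\gamma+1/4$ | $2\gamma/3+3/10$ | $\gamma+1/5$ |
| $[1/4,3/10]$ | $1/2$ | $2\gamma/3+3/10$ | $\gamma+1/5$ |
| $[3/10,\infty)$ | $1/2$ | $1/2$ | $1/2$ |

Each term of $r_n$ dominates somewhere. At $\rho=n^{-1/4}$, a smooth policy has exponent $1/2$ for $p=2$, but $9/20$ for both $p=1.99$ and $p=2.01$.

## 7 Conclusion

We determined the minimax exponent of Wasserstein robust policy evaluation with continuous contexts at every radius, and showed that it also governs learning in the worst case over policy classes. We have not determined the exact subpolynomial factors at shrinking radii, or the rate for shrinking cost radii under a support constraint. Our estimators use the value of $\beta$, and we make no claim about their computational cost.

# Appendix

## A Proofs for Off-Policy Evaluation

The lemmas stated in this appendix are proved in Appendix B.

### A.1 Proof of Proposition 4.1

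**Lemma A.1.** Let $Q\subset\mathcal X$ be a cube of side $t$, and let $Q^*$ be its sup-norm $2t$-neighborhood in $\mathcal X$. For $0\le s\le\beta$,

$$t^s[u]_{s,Q^*}\le C\big(\sup\nolimits_Q|u|+t^\beta\|u\|_{C^\beta}\big).$$

Consequently, $\|u\|_{C^s}\le Ct^{-s}(\|u\|_\infty+t^\beta\|u\|_{C^\beta})$ for $0<t\le1$.

**Lemma A.2.** If $\{u_\lambda\}$ and $\{v_\lambda\}$ are uniformly bounded families, each pointwise monotone in $\lambda$, then $\mathbb E\sup_\lambda|\int u_\lambda v_\lambda\,d(\hat P-P)|\le Cn^{-1/2}$.

Luong et al. (2026) also exploit the monotonicity of dual integrands.

*Proof of Proposition 4.1.* Condition on the first part of the data and on the event of Lemma 2.5. Its complement adds $C/n$ to the risk. The error of $\hat V_0$ is $O(n^{-1/2})$ in expectation. By Lemma A.2, so is the effect of replacing $\hat P$ by $P$. It remains to bound $|\Gamma(F)-\Gamma(G)|$.

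Let $E=F-G$. The bound $|\Gamma(F)-\Gamma(G)|\le2\|E\|_\infty\le C\eta$ holds for any policy. For a smooth or threshold policy, $E$ agrees on the $j$th piece with a function $E_j$ defined on all of $\mathcal X$. By Lemma A.1 with $t=\bar h$,

$$\|E_j\|_{C^s}\le C\eta\bar h^{-s},\qquad0\le s\le\beta.\tag{A.1}$$

Let $X\sim P$ and $\mathbb E|X'-X|^p\le\rho^p$. If $X$ and $X'$ lie in different pieces, then either $|X'-X|>w$ or $X$ is within $w$ of the boundary of a piece. This has probability at most $\rho^p/w^p+Cw\le Cw$. Applying (A.1) with $s=\min\{\beta,1\}$ gives

$$\mathbb E|E(X')-E(X)|\le C\eta(\rho/\bar h)^s+C\iota w\eta.$$

The supremum of the left side over such couplings bounds $|\Gamma(F)-\Gamma(G)|$. ∎

### A.2 Proof of Theorem 4.2

We condition as in Appendix A.1. If $\beta<p$, we also apply the smoothing of Step 1 to $F$, and keep the notation $F$ and $E=F-G$. Since $1<\beta<2$ in this case, smoothing changes each function by $O(\rho^\beta)=O(R)$ and its gradient by $O(\rho^{\beta-1})$. In particular, $\Gamma(F)$ changes by $O(R)$. On each piece, the new gradients have $(p-1)$-Hölder seminorm at most $C\rho^{\beta-p}\le C\lambda_0$.

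Pass to *cell units* by dividing lengths by $\ell$, function values by $\eta$, and $\lambda$ by $\lambda_0$. For a large enough $C_0\ge1$, we have $\|E\|_\infty\le C_0$, and on every regular cell

$$\sup_{Q^*}|\nabla E|+[\nabla E]_{p-1,Q^*}\le C_0,\qquad\sup_{Q^*}|\nabla F|+[\nabla F]_{p-1,Q^*}\le C_0\big(1+\sup_Q|\nabla F|\big).\tag{A.2}$$

For $\beta\ge p$, the first inequality follows from (A.1) and $\ell\le\bar h$. The second follows from Lemma A.1 applied to $\nabla F\in C^{\beta-1}$, since $\ell^\beta\le\eta$. For $\beta<p$, both follow from the smoothing bounds, (A.1) with $s=1$, and $\rho\le\bar h$.

Define

$$\tilde\psi_\lambda=\begin{cases}k_\lambda(\nabla F)&\text{on flat cells},\\ \psi^G_\lambda+k_\lambda(\nabla F)-k_\lambda(\nabla G)&\text{on moderate cells},\\ \psi^G_\lambda&\text{elsewhere.}\end{cases}$$

Given $\lambda$, let $u(x)$ be a longest maximizer of $\bar F(x+v)-2\lambda|v|^p$ over $x+v\in\mathcal X$, where $\bar F$ is the upper semicontinuous envelope of $F$. Taking the envelope does not change the supremum.

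The first lemma shows that the pilot is accurate enough for long displacements. The second bounds the error on short displacements by the transport cost.

**Lemma A.3.** In cell units, for $\lambda\ge4C_0$,

$$\phi^F_{\lambda+4C_0}\le\phi^G_\lambda-\psi^G_\lambda+\psi^F_\lambda\le\phi^F_{\lambda-4C_0}.$$

**Lemma A.4.** In cell units, let $\lambda$ exceed a sufficiently large constant and let $Q$ be regular. Then

$$\int_Q|\tilde\psi_\lambda-\psi^F_\lambda|\,dx\le C\int_Q|u|^p\,dx.$$

If $Q$ is flat or moderate, then also $\int_Q|\nabla F|^q\,dx\le C\lambda^q\int_Q|u|^p\,dx$.

**Lemma A.5.** In the original units, let $\delta=R/\rho$ and $T(I)=\int_I|\nabla F|^q\,dP$. For each fixed Borel set $I$, with probability at least $1-n^{-d-1}$,

$$|\hat T(I)-T(I)|\le C\big(\delta\,T(I)^{1/p}+\delta^q+n'^{-1/2}\sup\nolimits_I|\nabla F|^q\big).$$

*Proof of Theorem 4.2.* We use the original units. Put $D(\lambda)=\int\phi^F_\lambda\,dP$ and $B_\lambda=\int|u|^p\,dP$. The function $D$ is convex, and $-B_\lambda$ is a subgradient at $2\lambda$. Hence

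$$D(s)-D(t)\ge(t-s)B_\lambda\qquad\text{for }0\le s\le t\le2\lambda.\tag{A.3}$$

We first bound the sampling error in $\hat D$. There are at most $\ell^{-d}+1\le Cn^{d/2}$ distinct sets $I_\lambda$. Lemma A.5 holds for all of them outside an event of probability $C/n$.

Let $\lambda/\lambda_0$ be large enough for Lemmas A.3 and A.4. Then $T(I_\lambda)\le C\lambda^qB_\lambda$. On $I_\lambda$ we have $|\nabla F|\le C\min\{1,\lambda\ell^{p-1}\}$, so $\lambda^{1-q}|\nabla F|^q\le C\ell$. Using (4.1) and $t^{1/p}\le1+t$,

$$\lambda^{1-q}|\hat T(I_\lambda)-T(I_\lambda)|\le C\big(R(B_\lambda/\rho^p)^{1/p}+\lambda_0^{1-q}\delta^q+\ell n'^{-1/2}\big)\le C\big(\lambda_0B_\lambda+R+n^{-1/2}\big).$$

Lemma A.2 applies to each of the three terms integrated against $\hat P$ in Step 5. For the last term, $k_\lambda(\nabla G)\le C$ on moderate cells, so that term is the product of the monotone families $\mathbf 1_{\rm moderate}$ and $\min\{k_\lambda(\nabla G),C\}$.

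Replacing $\hat P,\hat T$ by $P,T$ turns $\hat D(\lambda)$ into $\int(\phi^G_\lambda-\psi^G_\lambda+\tilde\psi_\lambda)\,dP$. The irregular cells have total mass at most $C\iota\ell\le C\iota w$, and $|\tilde\psi_\lambda-\psi^F_\lambda|\le C\eta$ on them. Together with Lemma A.4, this gives

$$\int|\tilde\psi_\lambda-\psi^F_\lambda|\,dP\le C(\lambda_0B_\lambda+R).$$

By Lemma A.3, there are therefore a constant $C_2$ and a random $\Delta$, with $\mathbb E\Delta\le C(R+n^{-1/2})$, such that for all $\lambda\ge C_2\lambda_0$,

$$D(\lambda+4C_0\lambda_0)-C_2\lambda_0B_\lambda-\Delta\le\hat D(\lambda)\le D(\lambda-4C_0\lambda_0)+C_2\lambda_0B_\lambda+\Delta.$$

Take $C_1\ge4C_0+C_2$. Inequality (A.3) absorbs the terms in $B_\lambda$, so for all $\lambda\ge C_1\lambda_0$,

$$D(\lambda+C_1\lambda_0)-\Delta\le\hat D(\lambda)\le D(\lambda-C_1\lambda_0)+\Delta.$$

Add $\lambda\rho^p$ and minimize over $\lambda\ge C_1\lambda_0$. By (2.1), the result differs from $\Gamma(F)$ by at most $C_1\lambda_0\rho^p+\Delta\le4C_1R+\Delta$. ∎

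### A.3 Proof of Theorem 3.1

The upper bound follows from Proposition 4.1 and Theorem 4.2, since $R\le C(\log n)^Cr_n$.

For the lower bound we use Bernoulli costs and the following reduction. Suppose that two priors $H_0,H_1$ satisfy

$$H_0(V\le v-\Delta)+H_1(V\ge v+\Delta)\ge1+2c_1,\tag{A.4}$$

and that the induced laws of the data are within total variation $c_1$. For any test, the probabilities of erring on the two events in (A.4) then sum to at least $c_1$. Comparing an estimator with $v$ gives $\mathcal R_n\ge c_1\Delta/2$.

**Lemma A.6.** Suppose that one observation has law $(1+\sum_{j\le N}\theta_js_j)\mathsf P_0$ for $\theta\in[-1,1]^N$. Assume that the $s_j$ have disjoint supports and $2n\int s_j^2\,d\mathsf P_0\le\chi\le1/2$. Let $\nu_0,\nu_1$ be distributions on $[-1,1]$ with the same first $K$ moments and $\nu_0(\{0\})\ge1/3$. Then the laws of the data under the priors $\nu_0^{\otimes N}$ and $\nu_1^{\otimes N}$ are within total variation $C(N\chi^{K+1})^{1/2}$.

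Let $e_K(\Psi)$ be the uniform distance on $[-1,1]$ from $\Psi$ to the polynomials of degree at most $K$.

**Lemma A.7.** For each $K\ge1$, distributions as in Lemma A.6 can be chosen with either of the following properties.

(a) $\nu_0$ is supported on $[-1,0]$, $\nu_1$ is supported on $[-1,0]\cup\{K^{-2}\}$, and $\nu_1(\{K^{-2}\})\ge c$.

(b) For a given continuous $\Psi$, we have $\int\Psi\,d(\nu_1-\nu_0)=\frac23e_K(\Psi)$, and both distributions put mass at least $1/3$ on each of $0$ and $1$.

Moreover, if $\Psi(\theta)=a_+\theta_+^s+a_-\theta_-^s$ with $s>0$ is not a polynomial, then $e_K(\Psi)\ge cK^{-C}$.

**Lemma A.8.** Let $p>1$ and $\rho\le b\le1$. If $|\nabla F|\le C\tau$, $|\nabla^2F|\le C\tau/b$ and $\|\nabla F\|_{L_q(P)}\ge c\tau$, then

$$\big|\Gamma(F)-\rho\|\nabla F\|_{L_q(P)}\big|\le C\rho\tau(\rho/b)^{\min\{p,2\}-1}.$$

Below, $b$ denotes the width of a bump and $c_*$ is a sufficiently small constant. Except for the jump term, all actions have the same mean cost, which then equals $F$ for every policy. The density is uniform unless specified. The two constant functions $F=\frac12\pm c_*n^{-1/2}$ give $\mathcal R_n\ge cn^{-1/2}$.

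**The peak term.** We show that

$$\mathcal R_n\ge c\,r_{\rm peak}/\log^2n.\tag{A.5}$$

We may assume $r_{\rm peak}\ge n^{-1/2}$. Let $b=\bar\rho$ if $\beta<p$, and $b=h$ otherwise. Put

$$\omega=\min\{1,(\rho/b)^p\},\qquad t=\max\{b,\rho\}/\sqrt d,\qquad N=\big\lfloor\omega\lfloor1/t\rfloor^d\big\rfloor.$$

Then $r_{\rm peak}=\omega b^\beta$ and $N\le n^C$. If $N=0$, then $\rho<b$ and $\omega\le Cb^d$. In that case $r_{\rm peak}\le Ch^{\beta+d}\le Cn^{-1/2}$, and (A.5) holds.

Otherwise take $N$ cubes of side $t$ with disjoint interiors and centers $x_j$. Their total volume is between $c\omega$ and $\omega$. Let $\varphi\ge0$ be smooth and supported in $(-\frac12,\frac12)^d$, with $\varphi(0)=1$. Set

$$F(x)=\tfrac12+c_*b^\beta\sum_j\theta_j\varphi\big(\sqrt d\,(x-x_j)/b\big).$$

Since $b\le h$, Lemma A.6 applies with $\chi=1/2$. Use the priors of Lemma A.7(a) with $K=\lceil C\log n\rceil$, so that the total variation tends to zero.

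Under $\nu_0$ we have $F\le1/2$, so $V\le1/2$. Under $\nu_1$, move the mass of cube $j$ to its center if $\theta_j>0$, and to a corner otherwise. The transport cost is at most $\omega\max\{b,\rho\}^p=\rho^p$. The fraction of positive $\theta_j$ has mean at least $c$, so it is at least $c/2$ with probability at least $c/2$. On that event $V\ge\frac12+c\omega b^\beta K^{-2}$. This verifies (A.4) and proves (A.5).

**The gradient term.** Let $\beta>1$. If $p=1$, then $r_{\rm grad}=r_{\rm peak}$, so assume $p>1$. Tile $\mathcal X$ by $N=b^{-d}$ cubes with centers $x_j$, and write $y=(x-x_j)/b$ on cube $j$. Let $\tau=c_*b^{\beta-1}$. Now let $\varphi\ne0$ be smooth and supported in $(-\frac12,\frac12)^d$, with $\int\varphi=0$. In each of three cases we construct a family with

$$\int F\,dP\text{ independent of }\theta,\qquad\|\nabla F\|_{L_q(P)}^q=\frac{\tau^q}N\sum_j\Psi(\theta_j).\tag{A.6}$$

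*Case 1: $q$ is not an even integer.* Set $F=\frac12+\tau b\,\theta_j\varphi(y)$. Then $\Psi(\theta)=|\theta|^q\int|\nabla\varphi|^q$, and we can take $\chi=Cc_*^2nb^{2\beta+d}$. Choose $b\asymp h$ and $K=\lceil C\log n\rceil$. By Lemma A.7, $e_K(\Psi)\ge c(\log n)^{-C}$.

*Case 2: $q$ is even and $d\le2q\beta$.* Use the same family with $b\asymp g$ and $K=q-1$. Then $\chi\le Cc_*^2b^{d/q}$, so $N\chi^{K+1}\le(Cc_*^2)^q$. Since $\Psi$ has degree $q$, we have $e_K(\Psi)\ge c$.

*Case 3: $q$ is even and $d>2q\beta$.* Here $g=n^{-1/d}$. Put $\omega=\partial_1\varphi$, with $\varphi$ scaled so that $|\omega|\le1-\kappa$. For a constant $\varepsilon\in(0,1]$, set

$$\mu=1+\theta_j\omega(y),\qquad F=\tfrac12+\tau\,\mathbf e_1\cdot x+\varepsilon\tau b\,\frac{\varphi(y)}{1+\theta_j\omega(y)},$$

where $\mathbf e_1$ is the first coordinate vector. Both $\mu$ and $\mu F$ are affine in $\theta$, so Lemma A.6 applies with $\chi=Cnb^d$. Choose $b\asymp gn^{-\zeta/\beta}$. A large constant $K$ then gives $N\chi^{K+1}\to0$.

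Since $\int\varphi=\int\omega=\int y_1\omega=0$, (A.6) holds with

$$\Psi(\theta)=\int\Big|\mathbf e_1+\varepsilon\nabla\frac{\varphi}{1+\theta\omega}\Big|^q(1+\theta\omega)\,dy.$$

This is a polynomial in $\varepsilon$ of degree at most $q$. By integration by parts, its linear coefficient is $q\int\omega\log(1+\theta\omega)\,dy$. That function is not a polynomial in $\theta$, because its $k$th Taylor coefficient is $(q/k)\int\omega^{k+1}>0$ for every odd $k$. If $\Psi$ were a polynomial in $\theta$ for $q+1$ values of $\varepsilon$, then each of its coefficients in $\varepsilon$ would be one too. We can therefore fix $\varepsilon$ so that $\Psi$ is not a polynomial. Then $e_K(\Psi)\ge c$.

*Conclusion in all three cases.* Use the priors of Lemma A.7(b) and write $e=e_K(\Psi)$. The total variation is as small as desired. Since $\Psi\ge0$ and $\Psi(0)+\Psi(1)>0$, both prior means of $\Psi$ are of order one. They differ by $2e/3$, and $N^{-1/2}=o(e)$. By Chebyshev's inequality, on events of probability tending to one, the norms $\|\nabla F\|_{L_q(P)}$ under the two priors are of order $\tau$ and are separated by $c\tau e$.

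If $(\rho/b)^{\min\{p,2\}-1}\le c'e$ for a small constant $c'$, Lemma A.8 gives (A.4) with $\Delta=c\rho\tau e$. Otherwise $\bar\rho\ge ce^Cb$, so $r_{\rm peak}\ge\bar\rho^\beta\ge ce^C\bar\rho b^{\beta-1}$, and (A.5) applies. Either way,

$$\mathcal R_n\ge ce^C\bar\rho\,b^{\beta-1}/\log^2n\ge c\,r_{\rm grad}/\Lambda_n.$$

**The jump term.** Let $\pi$ be a threshold policy. We have $r_{\rm peak}\ge h^\beta\min\{1,w(w/h)^p\}$. By (A.5), we may therefore assume $0<w\le h/(\log n)^{C'}$ for any fixed $C'$. We may also assume $d\ge2$, since for $d=1$ we then have $wh^\beta\le n^{-1/2}$.

Because $\pi$ is not constant, two pieces with different action distributions $\pi^+,\pi^-$ share part of a facet. Choose orthonormal coordinates $x=(x_1,x')$ and a cube $[-c_0,c_0]^d$ inside $\mathcal X$ on which $\pi=\pi^\pm$ for $\pm x_1>0$. Let the density be $\mu_\pm=1\pm(1-\kappa)$ on the two halves of this cube, and $1$ elsewhere.

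Distinct probability vectors are linearly independent. Choose $z\in\mathbb R^{\mathcal A}$ with $z\cdot\pi^+=1$ and $z\cdot\pi^-=0$, and set

$$f_a(x)=\tfrac12+z_a\alpha\,\varphi_1(x_1/h)J(x'),\qquad J(x')=\sum_{j\le N}\theta_j\varphi_2\big((x'-x_j')/h\big),\qquad\alpha=c_*h^\beta.$$

Here $\varphi_1,\varphi_2$ are nonzero, smooth and compactly supported, with $\varphi_1(0)=1$, $\int_0^\infty\varphi_1=0$ and $\varphi_2\ge0$. The $N\asymp h^{1-d}$ terms of $J$ have disjoint supports in $[-c_0/2,c_0/2]^{d-1}$. Then $\int F\,dP=1/2$, and Lemma A.6 applies with $\chi=1/2$.

Write $\lambda=s\alpha/w^p$, with $s$ in a fixed compact subinterval of $(0,\infty)$. Displacements longer than $Cw$ do not contribute to $\phi^F_\lambda$. For $0<|x_1|\le Cw$, the adversary can cross the facet, and

$$\phi^F_\lambda(x)=\alpha\big(-\operatorname{sgn}(x_1)J(x')-s|x_1/w|^p\big)_++O(\alpha w/h).$$

For $|x_1|>Cw$ it does not cross, so $\phi^F_\lambda\le\alpha\sup_{t\ge0}(Ctw/h-st^p)$. This is at most $C\alpha(w/h)^q$ if $p>1$, and is zero if $p=1$. Also, $\phi^F_\lambda$ vanishes outside a subset of the cube of volume $Ch$. Integration gives

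$$\lambda\rho^p+\int\phi^F_\lambda\,dP=\alpha w\Big[s+\frac p{p+1}s^{-1/p}S+O\big((w/h)^c\big)\Big],$$

where

$$S=h^{d-1}\Big(\int\varphi_2^{1+1/p}\Big)\sum_j\Psi(\theta_j),\qquad\Psi(\theta)=\mu_-\theta_+^{1+1/p}+\mu_+\theta_-^{1+1/p}.$$

When $S\asymp1$, convexity in $\lambda$ places the minimizer in a fixed compact range of $s$. Hence

$$\Gamma(F)=\alpha w\big[(p+1)^{1/(p+1)}S^{p/(p+1)}+O((w/h)^c)\big].$$

The function $\Psi$ is not a polynomial, even for $p=1$, because $\mu_+\ne\mu_-$. Use Lemma A.7(b) with $K=\lceil C\log n\rceil$. With probability tending to one, the values of $S$ under the two priors are of order one and are separated by $c(\log n)^{-C}$. For large $C'$ this separation dominates the remainder. Thus (A.4) holds with $\Delta=cwh^\beta/(\log n)^C$. ∎

### A.4 Proofs of Corollary 3.2 and Theorem 3.3

*Proof of Corollary 3.2.* The peak term equals $n^{-1/2}$ at $\gamma=1/(2\beta)$ if $\beta\le2$, and at $\gamma=(d+4)/(8\beta+4d)$ if $\beta\ge2$. For $\beta>1$, the gradient term does so at the displayed $\gamma^*$, which is at least as large. The jump term does so at $\gamma=3d/(8\beta+4d)$. Apply Theorem 3.1 with $\zeta$ small. ∎

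*Proof of Theorem 3.3.* (i) The upper bound is in Proposition 4.1. For the lower bound, compare $F=1/2$ with the same function plus one positive bump of height $c_*\eta$ and width $\bar h$. Place the bump uniformly at one of $N\asymp\bar h^{-d}$ disjoint locations. The $\chi^2$ divergence between the laws of the data is at most

$$N^{-1}\big(1+Cc_*^2\eta^2\bar h^d\big)^n\le N^{-1}n^{Cc_*^2}\to0.$$

Moving a fraction $\rho^pd^{-p/2}$ of all mass to the top of the bump gives $V\ge\frac12+c\rho^p\eta$.

(ii) Here $m(x,a)=\min\{f_a(x)+\epsilon_c,1\}$, which Lemma 2.5 estimates uniformly within $C\eta$. Plugging this estimate and $\hat P$ into $V$ gives the upper bound, by Lemma A.2.

Let $c_0$ be a small constant. For $\rho\ge c_0h$, the peak construction gives the lower bound, since $m=f_a+\epsilon_c$ in that construction.

For $\rho<c_0h$, tile $\mathcal X$ by cubes of side of order $h$, with a nonnegative rescaled bump $\varphi_j$ in each. Set $f_a=1-\epsilon_c-\alpha\sum_j\theta_j\varphi_j$ with $\alpha=c_*h^\beta$. Then $m=1-\alpha\sum_j(\theta_j)_+\varphi_j$. Use Lemmas A.6 and A.7(a) with $K=\lceil C\log n\rceil$.

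Under $\nu_0$ we have $V=1$. Under $\nu_1$, the function $m$ is $C\alpha K^{-2}/h$-Lipschitz, and $\int m\,dP\le1-c\alpha K^{-2}$ with probability at least $c$. On that event $V\le1-(c-Cc_0)\alpha K^{-2}$. For small $c_0$, this verifies (A.4). ∎

## B Proofs of Supporting Lemmas

### B.1 Proof of Lemma 2.5

Cut $\mathcal X$ into cubes of side $b$, and use $n'\le n$ observations with $n'b^d\ge c\log^2n$. For each cube and action, regress $Y$ on polynomials of degree $\lceil\beta\rceil-1$. In the monomial basis rescaled to the cube, each expected Gram matrix has eigenvalues of order $n'b^d$. By the matrix Chernoff inequality, all empirical Gram matrices do as well with probability at least $1-n^{-2}$.

Condition on such contexts and actions. The fit reproduces polynomials. Each coefficient is a weighted sum of $O(n'b^d)$ independent bounded costs, with weights $O(1/(n'b^d))$. The fitted function therefore has bias $O(b^\beta)$, and its coefficients are sub-Gaussian with variance proxy $C/(n'b^d)$. For $\beta>1$, the fitted gradient has

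$$\text{bias }O(b^{\beta-1})\quad\text{and variance }O\big(1/(n'b^{d+2})\big).\tag{B.1}$$

Fits on different cubes are conditionally independent.

Take $n'\asymp n$ and $b\asymp\bar h$. A union bound over the coefficients gives uniform error $C\eta$. Replace each fit by a nearest element of a finite sup-norm $\eta$-net of the Hölder ball. This preserves the order of the error. ∎

### B.2 Proofs of Lemmas A.1 and A.2

For Lemma A.1, let $T$ be the Taylor polynomial of $u$ of degree $\lceil\beta\rceil-1$ at the center of $Q$. Then $t^s[u-T]_{s,Q^*}\le Ct^\beta\|u\|_{C^\beta}$ for $0\le s\le\beta$. Equivalence of norms on polynomials gives $t^s[T]_{s,Q^*}\le C\sup_Q|T|$. These prove the local bound. For the global bound, pairs of points at distance greater than $t$ are handled by the sup norms of the derivatives, which the local bound controls.

For Lemma A.2, the subgraphs of a monotone family are nested, so they shatter no pair of points. Both families, and hence their product, have polynomial uniform covering numbers. A bounded class with this property has expected empirical supremum $O(n^{-1/2})$; see van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1). ∎

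### B.3 Proof of Lemma A.3

Increments of $F$ and $G$ differ by at most $2C_0$. Separating $|v|\le1$ from $|v|>1$ gives

$$\phi^F_{\lambda+4C_0}\le\max\{\psi^F_\lambda,\ \phi^G_\lambda-2C_0\},\qquad\phi^G_\lambda\le\max\{\psi^G_\lambda,\ \phi^F_{\lambda-4C_0}-2C_0\}.$$

The claim follows from $|\psi^F_\lambda-\psi^G_\lambda|\le2C_0$, $\psi^G_\lambda\le\phi^G_\lambda$ and $\psi^F_\lambda\le\phi^F_{\lambda-4C_0}$. ∎

### B.4 Proof of Lemma A.4

Recall that $1<p\le2\le q$ and $(p-1)(q-1)=1$. If $x\in Q$, $|u(x)|\le1$ and $x+u(x)$ is interior to $\mathcal X$, the first-order condition gives

$$2p\lambda|u(x)|^{p-1}=|\nabla F(x+u(x))|.\tag{B.2}$$

*Transport cost on cells that are not flat.* Write $M=M_Q$ and $U=(M/\lambda)^{q-1}$. By (A.2), $\sup_Q|\nabla F|\ge M/2$ and $[\nabla F]_{p-1,Q^*}\le CM$. Hence $|\nabla F|\ge M/4$ on a ball of radius $2c$ in the interior of $Q$. For $x$ in the concentric ball of radius $c$, either $|u(x)|\ge c$, or (B.2) gives $|u(x)|\ge c'U$. Thus

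$$\int_Q|u|^p\ge c\min\{1,U\}^p.\tag{B.3}$$

*Steep cells.* Here $U>1$ and $|\psi^G_\lambda-\psi^F_\lambda|\le2C_0$, so (B.3) suffices.

*Moderate cells.* Here $U\le1$. The gradient bound follows from (B.3) and $|\nabla F|^q\le CM^q=C\lambda^qU^p$.

For $t\in[0,1]$, let $F_t=G+tE$, and let $v_t$ be a maximizer in $\psi^{F_t}_\lambda(x)$. On $Q^*$, both the sup norm and the $(p-1)$-Hölder seminorm of $\nabla F_t$ are at most $CM$. Comparison with $v=0$ gives $\lambda|v_t|^p\le CM|v_t|$, so $|v_t|\le C_3U$ for a constant $C_3$.

The function $t\mapsto\psi^{F_t}_\lambda(x)$ is convex and Lipschitz, with derivative $E(x+v_t)-E(x)$ almost everywhere. By (A.2),

$$\frac d{dt}\big[\psi^{F_t}_\lambda(x)-k_\lambda(\nabla F_t(x))\big]=\nabla E(x)\cdot\big[v_t-\nabla k_\lambda(\nabla F_t(x))\big]+O(U^p).\tag{B.4}$$

Suppose that $C_3U<\min\{1,\operatorname{dist}(x,\partial\mathcal X)\}$. Then $v_t$ is an interior maximizer, so $v_t=\nabla k_\lambda(\nabla F_t(x+v_t))$. Since $q\ge2$, the map $\nabla k_\lambda$ is $C\lambda^{1-q}M^{q-2}$-Lipschitz on the ball of radius $CM$. The bracket on the right of (B.4) therefore has norm at most $C\lambda^{1-q}M^{q-1}U^{p-1}=CU^p$.

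The other points of $Q$ have volume at most $CU$, and (B.4) is $O(U)$ there. Integrating over $t$ and $x$ gives

$$\int_Q|\tilde\psi_\lambda-\psi^F_\lambda|\le C(U^p+U^2)\le CU^p.$$

Now apply (B.3).

*Flat cells.* By (A.2), there is a constant $C_4$ such that

$$|F(x+v)-F(x)-\nabla F(x)\cdot v|\le C_4|v|^p$$

for $x\in Q$ and feasible $|v|\le1$. Put $s(x)=|\nabla F(x)|^{q-1}$, so that $s^p=|\nabla F|^q$. For a small constant $c_2$, we have $c_2s<1$ on $Q$ and

$$|\nabla F(z)-\nabla F(x)|\le\tfrac12|\nabla F(x)|\qquad\text{for }x\in Q,\ z\in\mathcal X,\ |z-x|\le c_2s(x).\tag{B.5}$$

Take $\lambda\ge2C_4$ with $\lambda^{1-q}\le c_2$. Let $W=\{x\in Q:\operatorname{dist}(x,\partial\mathcal X)\le\lambda^{1-q}s(x)\}$. We claim that

$$\int_Ws^p\le C\lambda^{1-q}\int_Qs^p.\tag{B.6}$$

Only faces of $\mathcal X$ that touch $Q$ matter. Fix such a face and a unit segment in $Q$ normal to it, with foot $x_0$ on the face. By (B.5), a point $x$ of the segment with $|x-x_0|\le\lambda^{1-q}s(x)$ satisfies $s(x)\asymp s(x_0)$. These points contribute at most $C\lambda^{1-q}s(x_0)^{p+1}$ to the line integral of $s^p$. By (B.5) at $x_0$, the whole segment contributes at least $cs(x_0)^{p+1}$. Integrating over $x_0$ and summing over faces proves (B.6).

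For $x\in Q\setminus W$, either $|u(x)|>\lambda^{1-q}s(x)$, or (B.2) and (B.5) apply. In both cases $|u(x)|\ge c\lambda^{1-q}s(x)$. For large $\lambda$, (B.6) then gives the gradient bound

$$\int_Q|u|^p\ge c\lambda^{-q}\int_Qs^p.$$

Finally, $0\le\psi^F_\lambda\le k_{\lambda-C_4}(\nabla F)$ on $Q$. Outside $W$, the maximizer defining $k_{\lambda+C_4}(\nabla F(x))$ is feasible, so $\psi^F_\lambda\ge k_{\lambda+C_4}(\nabla F)$. Hence $|\psi^F_\lambda-k_\lambda(\nabla F)|$ is at most $C\lambda^{-q}s^p$ outside $W$, and at most $C\lambda^{1-q}s^p$ on $W$. By (B.6) and $q\ge2$,

$$\int_Q|\psi^F_\lambda-k_\lambda(\nabla F)|\le C(\lambda^{-q}+\lambda^{2-2q})\int_Qs^p\le C\int_Q|u|^p.\qquad∎$$

### B.5 Proof of Lemma A.5

Consider one block. Condition on the contexts and actions of its first $q$ groups, on the event of Appendix B.1. By (B.1), for almost every $x$, each $Z_j(x)$ has bias $O(\delta)$ as an estimate of $\nabla F(x)$. This includes the smoothing error when $\beta<p$, since then $\rho^{\beta-1}\le\delta$. Its variance is $O(\sigma^2)$, where $\sigma^2=1/(n'b^{d+2})$. The choice of $b$ gives $n'b^{2\beta+d/p}\ge c$, and therefore

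$$\sigma^2b^{d/q}\le C\delta^2.\tag{B.7}$$

Let $H=\prod_{j=1}^{q/2}(Z_{2j-1}\cdot Z_{2j})$, $v=|\nabla F|+\delta$ and $\bar T=\int_Iv^q\,dP$. Multilinearity and independence give

$$\big|\mathbb EH-|\nabla F|^q\big|\le C\delta v^{q-1},\qquad(\operatorname{Var}H)^{1/2}\le C\sum_{j=1}^q\sigma^jv^{q-j}.$$

By Hölder's inequality, the bias of $\int_IH\,dP$ is at most $C\delta\bar T^{1/p}$.

For a cube $S$ of side $b$, let $t_S=\int_{I\cap S}v^q\,dP$. By the Minkowski and Hölder inequalities, $\int_{I\cap S}H\,dP$ has standard deviation at most $C\sum_j\sigma^jb^{dj/q}t_S^{1-j/q}$. There are $b^{-d}$ cubes, so

$$\sum_St_S^{2(1-j/q)}\le\bar T^{1-j/q}\sum_St_S^{1-j/q}\le b^{-dj/q}\,\bar T^{2(1-j/q)}.$$

The cubes are independent. By (B.7) and $\bar T\le C(T(I)+\delta^q)$, the root mean squared error of $\int_IH\,dP$ is thus at most

$$C\sum_{j=1}^q\delta^j\bar T^{1-j/q}\le C\big(\delta\,T(I)^{1/p}+\delta^q\big).$$

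Averaging over the last group adds variance at most $C(\sup_Iv^{2q}+\sigma^{2q})/n'$. Here $\sigma^{2q}/n'\le C\delta^{2q}/(n'b^d)\le C\delta^{2q}$. By Chebyshev's inequality, each block satisfies the stated bound with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $n^{-d-1}$. ∎

### B.6 Proof of Lemma A.6

Replace the sample size by an independent Poisson variable of mean $2n$. This variable is at least $n$ with probability at least $1/2$. The original total variation is therefore at most twice the new one.

Under either prior, the point processes on the supports of the $s_j$ are now independent. On the $j$th support, the likelihood ratios $L_\theta$ with respect to $\theta=0$ satisfy $\mathbb E_0L_\theta L_{\theta'}=\exp(\chi_j\theta\theta')$, where $\chi_j\le\chi$. Since the moments match,

$$\mathbb E_0\Big(\int L_\theta\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{k>K}\frac{\chi^k}{k!}\le C\chi^{K+1}.$$

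Also $\int L_\theta\,d\nu_0\ge1/3$. The $\chi^2$ divergence between the two mixtures on this support is therefore at most $C\chi^{K+1}$, and so is their squared Hellinger distance. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. ∎

### B.7 Proof of Lemma A.7

(a) The extremal property of Chebyshev polynomials gives $|T(K^{-2})|\le\mathrm e^2\sup_{[-1,0]}|T|$ for every polynomial $T$ of degree at most $K$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-1,0]$ with $\|\sigma\|\le\mathrm e^2$ and $\int T\,d\sigma=T(K^{-2})$ for all such $T$. The measures $\sigma_+$ and $\sigma_-+\delta_{K^{-2}}$ have the same mass and the same first $K$ moments. Normalize them, and mix each with $\delta_0$, giving $\delta_0$ weight $1/3$.

(b) We may assume $e_K(\Psi)>0$. The same theorems give a signed measure $\sigma$ of norm $2$ that annihilates polynomials of degree at most $K$ and satisfies $\int\Psi\,d\sigma=2e_K(\Psi)$. Take $\nu_1=(\delta_0+\delta_1+\sigma_+)/3$ and $\nu_0=(\delta_0+\delta_1+\sigma_-)/3$.

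For the last claim, fix an integer $k>s$. Since $\Psi$ is continuous and not a polynomial, some $k$th finite difference of $\Psi$ with nodes in $[-1,1]$ is nonzero. Scaling these nodes by $t\in(0,1]$ gives a difference of size $ct^s$. A best approximating polynomial is bounded by $2\|\Psi\|_\infty$. By the Markov brothers' inequality, its difference at the same nodes is at most $CK^{2k}t^k$. Hence $2^ke_K(\Psi)\ge ct^s-CK^{2k}t^k$. Choose $t=c'K^{-2k/(k-s)}$ with $c'$ small. ∎

### B.8 Proof of Lemma A.8

Put $s=\min\{p,2\}$ and $S=\|\nabla F\|_{L_q(P)}$. The first-order Taylor remainder at displacement $v$ is at most $C\tau\min\{|v|,|v|^2/b\}\le C\tau b^{1-s}|v|^s$. Hölder's inequality gives $\Gamma(F)\le\rho S+C\tau b^{1-s}\rho^s$.

Conversely, use the displacement $v=\rho S^{1-q}|\nabla F|^{q-2}\nabla F$, with $v=0$ where $\nabla F=0$. It has $L_p(P)$ norm $\rho$ and length at most $C\rho$. To make it feasible, set it to zero within $C\rho$ of $\partial\mathcal X$. This reduces $\int\nabla F\cdot v\,dP=\rho S$ by at most $C\tau\rho^2\le C\tau b^{1-s}\rho^s$. The same remainder bound completes the proof. ∎

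## C Proofs for Off-Policy Learning

### C.1 Proof of Theorem 5.1

(i) We first reduce $\Pi$ to a finite class. Write $V_\rho$ to show the radius. Suppose that two threshold policies $\pi,\pi'$ have corresponding pieces whose vertices and action probabilities are within $t\le1$. Every point of a piece of $\pi$ can be moved measurably, by at most $2t$, into the corresponding piece of $\pi'$. Therefore

$$V_\rho(\pi)\le V_{\rho+2t}(\pi')+Ct^{\min\{\beta,1\}}.$$

The function $V_\rho(\pi')-V_0(\pi')$ is concave in the budget $\rho^p$ and vanishes at zero, so it is subadditive in that budget. The coupling argument of Appendix A.1 bounds it by $C(\rho^{\min\{\beta,1\}}+\rho^{p/(p+1)})$. Since $(\rho+2t)^p-\rho^p\le Ct$, symmetry gives $|V_\rho(\pi)-V_\rho(\pi')|\le Ct^c$.

Smooth policies within sup-distance $t$ have values within $Ct$. Take $t$ to be a sufficiently large negative power of $n$. We obtain a deterministic subset $\Pi_n\subset\Pi$ of size at most $n^C$ such that $\min_{\Pi_n}V\le\inf_\Pi V+n^{-1/2}$ under every admissible law.

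Split the data into $\lceil C\log n\rceil$ blocks. For each $\pi\in\Pi_n$, apply the estimator of Theorem 3.1 to each block and take the median. Dividing the sample size by $C\log n$ increases $n^{-1/2}+r_n$ by at most a power of $\log n$. By Markov's inequality, Hoeffding's inequality and a union bound, all medians have error at most $C(\log n)^C(n^{-1/2}+r_n)$ with probability at least $1-1/n$. The policy with the smallest median has the stated regret.

(ii) Every lower bound in Appendix A.3 reduces to (A.4) for some $v\in[0,1]$. In each construction, reset $f_{a_0}\equiv v$. This changes neither $V(\pi)$ nor the total variation bounds. The policy that always plays $a_0$ now has robust value $v$.

A learner for this class is a test between the two priors. An error on either event in (A.4) incurs regret at least $\Delta$. Its worst-case expected regret is therefore at least $c_1\Delta/2$. ∎
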